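# A Short Proof of the Truncation Cap for Surrogates with Constant High-Frequency Response

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncation cap of Ju, Tang, Wang and Sha limits how well a surrogate can correlate with linearly filtered white noise when its linear response is constant outside a retained set of Fourier modes. Their proof represents the response as a convolution and then solves a constrained maximization over spectra. We remove both steps. We write down one random field that is orthogonal to every such surrogate, because deviations from a mean sum to zero, and both inequalities of the cap follow from one use of Cauchy–Schwarz. The constant is unchanged, matrix-valued gains are covered, and translation equivariance is not needed. We also derive the cap for a fixed Fourier neural operator (FNO) in the small-noise limit, assuming no positional channels, Lipschitz differentiable activations and a nonzero linearized pattern. An example with Gaussian noise shows that such a network can exceed the cap at a fixed amplitude.

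## 1 Introduction

In many phase-field simulations, a pattern grows out of weak random noise. While the field is small, the dynamics multiply each Fourier mode $k$ of the noise by a gain $g(k)$. A learned surrogate has to reproduce these gains to predict which pattern appears.

A Fourier neural operator [Li et al., 2021] has separate weights only for the modes in a set $\mathcal K$. When it is linearized at a constant state, all other modes share one gain. Ju et al. quantify the cost of a shared gain: the squared correlation with the true field falls short of one by at least the normalized variance of $g$ outside $\mathcal K$. This *truncation cap*, their Proposition 6, is the central theoretical result behind their Duhamel Neural Operator.

Their proof finds the best admissible surrogate. We instead exhibit a part of the true field that no admissible surrogate correlates with. This requires no description of the admissible surrogates and no optimization.

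**Our contributions.**

- A self-contained proof of both inequalities of the cap from one cancellation (Section 3). It applies to any square-integrable output whose response to white noise is constant outside $\mathcal K$.
- A precise account of how the cap transfers to FNOs without positional channels (Section 4). It holds in the small-noise limit under regularity and nondegeneracy assumptions, and it can fail at a fixed amplitude.

**Related work.** The statement of the cap, its constant, the extremal multiplier and the linearization of the FNO are due to Ju et al. Theirs is the only earlier proof we know. Projecting a nonlinear output onto the linear span of its input goes back to Bussgang [1952] and Hájek [1968]. Bounding an approximation problem with a vector orthogonal to all approximants is standard Hilbert-space duality [Luenberger, 1969]. We contribute its use in place of the representation and the maximization. Section A discusses other limits on FNOs.

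## 2 Problem Setup

**Fields and noise.** A field assigns a vector with $Z$ components to each point of a finite periodic grid. We write $\hat F$ for its unitary Fourier transform and $\tilde F$ for the field with its zero mode, the spatial mean, removed. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the size of a set. Square-integrable random fields, possibly complex, have the inner product

$$\langle F,F'\rangle=\mathbb E\sum_x F'(x)^*F(x),\qquad \|F\|^2=\langle F,F\rangle .$$

The noise $\xi$ is *white*: its scalar entries $\xi_i$ are real and uncorrelated, with mean zero and variance one. The true frame $T$ is a real field with

$$\hat T(k)=g(k)\hat\xi(k),\qquad g(k)\in\mathbb C^{Z\times Z}.$$

For frame $n$ of linear dynamics $A$, the gain $g$ is the symbol of $A^n$. A positive amplitude factor in $T$ changes none of the ratios below. The surrogate output $G$ is any real square-integrable random field. We assume $\tilde G\neq0$ and $\tilde T\neq0$, so that correlations are defined.

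**Metrics.** Let $JF=\sum_i\mathbb E[F\xi_i]\,\xi_i$ be the orthogonal projection onto the fields that are linear in the noise. As in Ju et al., the pattern correlation, the linear correlation and the nonlinear share are

$$\rho(G,T)=\frac{\langle\tilde G,\tilde T\rangle}{\|\tilde G\|\,\|\tilde T\|},\qquad
\rho_{\rm lin}(G,T)=\frac{\langle J\tilde G,\tilde T\rangle}{\|J\tilde G\|\,\|\tilde T\|},\qquad
\mathcal H(G)=1-\frac{\|J\tilde G\|^2}{\|\tilde G\|^2}.$$

We set $\rho_{\rm lin}=0$ if $J\tilde G=0$.

**Linear response.** The response of $F$ at mode $k$ is the regression coefficient

$$m_F(k)=\mathbb E\big[\hat F(k)\hat\xi(k)^*\big].$$

Since $F-JF$ is uncorrelated with the noise, $m_{JF}=m_F$. Since $\mathbb E[\hat\xi(k)\hat\xi(k)^*]=I$, noise filtered by a multiplier $w$ has response $w$ and squared norm $\sum_k|w(k)|^2$. In the setting of Ju et al., $JG$ is filtered noise, and so $m_G$ is exactly the multiplier they call the linear response.

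**The cap.** Fix a set $\mathcal K$ of retained modes that contains $0$ and has nonempty complement $\mathcal K^c$. Put

$$\mu=\frac1{|\mathcal K^c|}\sum_{k\in\mathcal K^c}g(k),\qquad
\rho_{\mathcal K}=\left(1-\frac{\sum_{k\in\mathcal K^c}|g(k)-\mu|^2}{\sum_{k\neq0}|g(k)|^2}\right)^{1/2}. \tag{1}$$

The numerator is $|\mathcal K^c|\operatorname{Var}_{k\in\mathcal K^c}[g(k)]$, so this is the constant of Ju et al.

## 3 Method

### 3.1 The cap from one orthogonal field

**The idea in words.** Filter the discarded modes of the noise by the deviation of each gain from the mean gain. A surrogate that responds equally to all these modes sees only the sum of the deviations, which is zero.

**Proposition 1 (truncation cap).** *If $m_G$ is constant on $\mathcal K^c$, then*

$$|\rho_{\rm lin}(G,T)|\le\rho_{\mathcal K},\qquad |\rho(G,T)|\le\rho_{\mathcal K}\sqrt{1-\mathcal H(G)} .$$

*Proof.* Define $W$ by $\hat W(k)=(g(k)-\mu)\hat\xi(k)$ on $\mathcal K^c$ and $\hat W(k)=0$ on $\mathcal K$. If a field $F$ has constant response $c$ on $\mathcal K^c$, Parseval's identity gives

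$$\langle F,W\rangle=\operatorname{tr}\Big(c\sum_{k\in\mathcal K^c}(g(k)-\mu)^*\Big)=0. \tag{2}$$

The field $\tilde T-W$ has response $\mu$ on $\mathcal K^c$, so it is orthogonal to $W$. Hence $\|\tilde T-W\|^2=\|\tilde T\|^2-\|W\|^2=\rho_{\mathcal K}^2\|\tilde T\|^2$. Equation (2) also applies to $J\tilde G$, and $\tilde T$ is linear in the noise. Therefore

$$|\langle\tilde G,\tilde T\rangle|=|\langle J\tilde G,\tilde T\rangle|=|\langle J\tilde G,\tilde T-W\rangle|\le\rho_{\mathcal K}\,\|J\tilde G\|\,\|\tilde T\|. \tag{3}$$

Dividing by $\|J\tilde G\|\|\tilde T\|$, when it is nonzero, gives the first bound. Dividing by $\|\tilde G\|\|\tilde T\|$ gives the second. $\square$

### 3.2 What has been removed

The original proof is also brief on the page, but it rests on three separate facts.

1. *The linear part of an equivariant surrogate is a convolution.* This is needed there to write $\|J\tilde G\|$ as a sum over modes. Equation (3) never evaluates that norm, so neither this fact nor equivariance is used. For instance, Proposition 1 covers $G(x)=a(x)\xi(x)$ for a deterministic matrix field $a$, whose response at every mode is the spatial mean of $a$.
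2. *The spectral cosine is maximized by the multiplier equal to $g$ on $\mathcal K$ and to $\mu$ outside.* The constant comes from this step, whose solution is stated there without derivation. Here Equation (2) replaces it. The maximizer reappears as $\tilde T-W$, and its optimality is a consequence of the proof.
3. *The correlation factors as $\rho=\rho_{\rm lin}\sqrt{1-\mathcal H}$* (their Proposition 3). We keep the projection identity behind it, which is the first equality in (3). The two bounds are then two normalizations of one inequality.

## 4 Results

**Arbitrary surrogates.** The hypothesis on $G$ was used only to make the single number $\langle\tilde G,W\rangle=\langle J\tilde G,W\rangle$ vanish. For every $G$ we have $\langle\tilde G,\tilde T\rangle=\langle J\tilde G,\tilde T-W\rangle+\langle\tilde G,W\rangle$, and so

$$|\rho(G,T)|\le\rho_{\mathcal K}\sqrt{1-\mathcal H(G)}+\frac{|\langle\tilde G,W\rangle|}{\|\tilde G\|\,\|\tilde T\|}. \tag{4}$$

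A model of any architecture can exceed the cap only by correlating with $W$.

**FNOs at small noise.** Let $\mathcal K=-\mathcal K$. By an *FNO without positional channels* we mean a finite composition of pointwise activations and affine maps $v\mapsto Bv+b+Rv$. Here $B$ is a constant matrix, $b$ is a constant vector, and $R$ is a real convolution whose symbol vanishes outside $\mathcal K$. A rollout of several steps has the same form. Part (a) below is Proposition 5 of Ju et al. Both parts are proved in Section B.1.

**Proposition 2 (small-noise cap).** *Let $\Psi$ be such an FNO and $u_0$ a constant field. Suppose each activation is differentiable at the arguments it receives on input $u_0$, and let $D$ be the Jacobian of $\Psi$ at $u_0$.*

*(a) $D$ is a Fourier multiplier whose symbol is constant on $\mathcal K^c$.*

*(b) If the activations are also Lipschitz and $\widetilde{D\xi}\neq0$, then*

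$$\lim_{\epsilon\downarrow0}|\rho(\Psi(u_0+\epsilon\xi),T)|=|\rho(D\xi,T)|\le\rho_{\mathcal K}.$$

**FNOs at a fixed amplitude.** Ju et al. apply the cap to FNOs directly from (a). This identifies the Jacobian with the regression coefficient $m_G$, and the two can differ at a fixed amplitude. The next statement, proved in Section B.2, shows that the limit in (b) cannot simply be dropped.

**Proposition 3 (an FNO above the cap).** *Take Gaussian white noise on a $64\times64$ grid, $Z=1$ and $\mathcal K=\{k:|k|_\infty\le8\}$. Let $g=1$ at $\pm(16,0)$ and $g=0$ elsewhere. Then $\rho_{\mathcal K}<0.023$. Yet for every $\epsilon>0$ there is an FNO $\Psi$ without positional channels, with mode set $\mathcal K$ and two GELU layers of width at most six, such that $\rho(\Psi(\epsilon\xi),T)>0.7$.*

**An exact linear part.** For contrast, suppose $\Psi(u)=Au+N(u)$ with $|N(u)|\le C|u|^2$, that $T=A\xi$, and that $\mathbb E|\xi|^4<\infty$. Then $\|\epsilon^{-1}\Psi(\epsilon\xi)-T\|\le C\epsilon(\mathbb E|\xi|^4)^{1/2}$, so the correlation tends to $1$ as $\epsilon\downarrow0$. This is the exact-propagator case of Proposition 4(c) of Ju et al., which motivates their architecture.

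## 5 Conclusion

A surrogate with constant response outside $\mathcal K$ is orthogonal to the field $W$, which carries a fraction $1-\rho_{\mathcal K}^2$ of the power of the true pattern. The truncation cap follows at once. For a network whose response is not known to be constant, Equation (4) reduces the question to one inner product.

## A Related work

**Limits of truncated operators.** Subedi and Tewari [2024] bound the truncation error of learned Fourier linear operators from above and below. Yao et al. [2025] observe that the derivative of an FNO is a pointwise multiplication plus an operator of finite rank, which is close to Proposition 2(a). Shi et al. [2026] use covariances between the solution and the driving noise to bound the error of an FNO from below. Their obstruction is the width of the lifting layer rather than the mode set.

**Universality.** Nonlinear layers can move information between frequencies. Kovachki et al. [2021] read off Fourier coefficients by multiplying with sinusoids and averaging. Lanthaler et al. [2023] obtain universality with a nonlocal operation of fixed finite rank. Section B.2 borrows the multiplication device, taking the sinusoid from the input itself so that no positional channel is needed.

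## B Derivations and proofs

Neither subsection is used in the proof of Proposition 1.

### B.1 The small-noise limit

*Proof of Proposition 2.* (a) We use the chain rule, as Ju et al. do. Every layer maps constant fields to constant fields, so the derivative of each activation along the evaluation of $\Psi(u_0)$ is a constant matrix. The derivative of an affine layer is a multiplier equal to $B$ on $\mathcal K^c$. The product of these factors is a multiplier that is constant on $\mathcal K^c$.

(b) The fields $F_\epsilon=\epsilon^{-1}(\Psi(u_0+\epsilon\xi)-\Psi(u_0))$ converge to $D\xi$ for every value of $\xi$. They satisfy $|F_\epsilon|\le\operatorname{Lip}(\Psi)|\xi|$, so dominated convergence gives $\|F_\epsilon-D\xi\|\to0$. Correlation is unaffected by positive scaling and by the constant field $\Psi(u_0)$. Since $\widetilde{D\xi}\ne0$,

$$\rho(\Psi(u_0+\epsilon\xi),T)=\rho(F_\epsilon,T)\longrightarrow\rho(D\xi,T).$$

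By (a), Proposition 1 applies to $D\xi$. $\square$

### B.2 An FNO above the cap

**The idea in words.** Multiplying by a retained mode $q$ of the input shifts the discarded mode $2q$ down to $q$, where a spectral layer can isolate it. A second multiplication shifts it back.

*Proof of Proposition 3.* There are $M=64^2-17^2=3807$ discarded modes. The numerator in (1) is $2-4/M$ and the denominator is $2$. So $\rho_{\mathcal K}=\sqrt{2/M}<0.023$.

Let $q=(8,0)$ and $\chi(x)=e^{2\pi i q\cdot x/64}$, and let $P$ project onto the modes $\pm q$. With pointwise products, define

$$\Psi_0(u)=(Pu)\cdot P\big[(Pu)\cdot\tilde u\big].$$

Let $a$ and $b$ be the coefficients of $\chi$ and $\chi^2$ in $u=\epsilon\xi$. Then $Pu=a\chi+\bar a\bar\chi$. Because $\tilde u$ has no zero mode, $P[(Pu)\cdot\tilde u]=\bar ab\chi+a\bar b\bar\chi$. Multiplying these and removing the mean gives

$$\widetilde{\Psi_0(u)}=|a|^2\big(b\chi^2+\bar b\bar\chi^2\big)=\epsilon|a|^2T .$$

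The four modes $\pm q,\pm2q$ are distinct, so $a$ and $b$ are independent circular complex Gaussians. Thus $|a|^2$ is exponentially distributed and independent of $T$, and

$$\rho(\Psi_0(\epsilon\xi),T)=\frac{\mathbb E|a|^2}{(\mathbb E|a|^4)^{1/2}}=\frac1{\sqrt2}>0.7 .$$

It remains to implement the two products. The GELU is $\sigma(s)=s\Phi(s)$, where $\Phi$ is the standard normal distribution function. It satisfies $\sigma(s)-\sigma(-s)=s$, and for $\delta>0$,

$$S_\delta(s):=\sqrt{\frac\pi2}\,\frac{\sigma(\delta s)+\sigma(-\delta s)}{\delta^2}=s^2\int_0^1e^{-\delta^2s^2r^2/2}\,dr .$$

Hence $p_\delta(s,t)=\tfrac14\big(S_\delta(s+t)-S_\delta(s-t)\big)$ tends to $st$ locally uniformly as $\delta\downarrow0$, and $|p_\delta(s,t)|\le s^2+t^2$. Set

$$y=p_\delta(Pu,\tilde u),\qquad \Psi_\delta(u)=p_\delta(Pu,Py).$$

This is an FNO of the required form. Its first layer has the six pre-activations $\pm\delta(Pu+\tilde u)$, $\pm\delta(Pu-\tilde u)$ and $\pm Pu$. Both $y$ and $Pu$ are linear combinations of the resulting channels. Its second layer has the four pre-activations $\pm\delta(Pu+Py)$ and $\pm\delta(Pu-Py)$, and the read-out is linear. Spectral weights occur only at the modes $0,\pm q\in\mathcal K$.

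Finally, $\Psi_\delta(u)\to\Psi_0(u)$ for every $u$, and $|\Psi_\delta(u)|\le C(|u|^2+|u|^4)$ with $C$ independent of $\delta$. Dominated convergence gives $\|\Psi_\delta(\epsilon\xi)-\Psi_0(\epsilon\xi)\|\to0$. So the correlation exceeds $0.7$ for small $\delta$. $\square$

**Remark.** The network can also be given a nonzero linearized pattern. Add the channels $\pm Pu$ to the second layer and read out $\Psi_\delta(u)+\eta Pu$. The width is still six, the Jacobian at zero is $\eta P$, and the correlation stays above $0.7$ for small $\eta>0$.

## C Limitations

Proposition 1, like the original, concerns population correlations with a target that is exactly linear in white noise. Proposition 2 treats one fixed network, gives no rate, and does not cover positional channels or normalization by the input amplitude. Proposition 3 uses Gaussian noise and an artificial gain. It rules out a general fixed-amplitude cap for FNOs, but it does not decide whether an FNO can exceed the value $0.853$ that Ju et al. compute for their ferroelectric materials.
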